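# Subgroup Averages from Pairwise-Canceling Noise: A Tight Comparison with the Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the GOPA protocol of Sabater, Bellet and Ramon, each user publishes its value masked by Gaussian terms that cancel along the edges of a graph. The protocol targets the global average, but the same published values give an estimate for every subgroup of users. We ask how accurate these estimates can be made by choosing the edge variances. For any hierarchy of subgroups, including prefix sums, we show that the optimal variance is *exactly* that of the best Gaussian mechanism of a trusted curator. For an arbitrary family in which any $k$ subgroups form at most $Ak$ Venn cells, the loss is at most $\pi^2A/4$, whatever the number of users. This is tight up to a constant factor. We also bound the cost of collusion from both sides, and show that non-Gaussian or nonlinear masks built from pairwise keys gain at most a constant factor.

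## 1 Introduction

An analyst who collects data from a population is rarely content with its global average. Energy consumption is reported per building, district and city, and running totals are released as participants arrive. A trusted curator can answer such queries together under differential privacy (DP), and the best way of correlating its Gaussian noise is well understood [11, 18]. Without a curator, one can run secure aggregation [5] on a vector of statistics, but each user's message then grows with the number of statistics.

GOPA [20] offers another possibility. Each user publishes one real number, and the pairwise masks in it have finite variance. Anyone can therefore add up the numbers published by a subgroup. The masks inside the subgroup cancel, and only those on its boundary remain. On the complete and random graphs recommended in [20], a subgroup containing half of the $n$ users gets variance $\Omega(n)$, as in the local model. Other graphs may do much better. The covariance of pairwise noise, however, is always a graph Laplacian, whereas a curator may use any covariance. We determine how much this restriction costs.

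Let $V$ and $V^*$ be the optimal worst-subgroup variances of GOPA and of the curator, at unit privacy level against an outside observer. We obtain four results.

- First, we give an exact formula for $V$ and deduce that $V=V^*$ for every hierarchy of subgroups.
- Second, for every family we prove
$$\max\{V^*,\,A/2\}\ \le\ V\ \le\ A\cdot\min\Big\{\frac{\pi^2}{4}V^*,\ \log_2^2(n+1)\Big\},$$
where $A$ is the largest number of Venn cells per subgroup. Both upper bounds are tight up to a constant. For intervals, or for paths in a tree, GOPA is thus within a constant factor of the curator on every instance.
- Third, we quantify the effect of $t$ colluding users. For prefix sums the optimal variance is $\Theta(t+\log^2 n)$. If users may publish logarithmically many numbers, any constant fraction of colluders costs only a constant factor.
- Fourth, we show that GOPA is optimal up to a constant among all protocols in which each user publishes an unbiased estimate of its value computed from pairwise keys.

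Sections 2 and 3 give the setting and earlier work, and Section 4 describes the protocol. Section 5 proves the comparison with the curator. Sections 6 and 7 treat collusion and costs, with proofs in the appendix.

## 2 Notations and Setting

Each user $u\in U=\{1,\dots,n\}$ has a private value $X_u\in[0,1]$. A public nonempty family $\mathcal F$ of nonempty subsets of $U$ lists the *subgroups*. We estimate the sums $\sum_{u\in S}X_u$ for $S\in\mathcal F$. Averages are covered by Remark 1. We add a vertex $0$ that belongs to no subgroup and write $U_0=U\cup\{0\}$. Vectors indexed by $U$ are extended by zero at this vertex.

A subfamily $\mathcal I\subseteq\mathcal F$ partitions $U_0$ according to membership in the sets of $\mathcal I$. The cells not containing $0$ are the *atoms* of $\mathcal I$. We define
$$A=\max_{\emptyset\ne\mathcal I\subseteq\mathcal F}\frac{\text{number of atoms of }\mathcal I}{|\mathcal I|}.$$

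**Example 1 (Hierarchies).** A family is *laminar* if any two of its sets are nested or disjoint. Administrative regions are laminar, and so are the prefixes $\{1,\dots,i\}$. Each atom is determined by the smallest set of $\mathcal I$ containing it, so $A=1$.

**Example 2 (Overlapping subgroups).** Any family of intervals has $A\le2$. If the users are the edges of a tree and the subgroups are paths, then $A\le4$, because $2k$ endpoints span a subtree made of fewer than $4k$ segments. The rows and columns of an $m\times m$ table have $A\ge m/2$.

*Threat model.* The adversary sees all published values and everything known to a fixed coalition of at most $t<n$ users. The case $t=0$ is that of an untrusted aggregator. Utility is measured when all users follow the protocol.

*Privacy definition.* We call a protocol *$\theta$-private* if changing one honest input changes the adversary's view by at most $\alpha\theta/2$ in Rényi divergence of every order $\alpha>1$. This is $\theta/2$-zero-concentrated DP, and it implies $(\theta/2+\sqrt{2\theta\ln(1/\delta)},\delta)$-DP [6].

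The release $X+\mathcal N(0,\Sigma)$ is $\theta$-private exactly when $\Sigma$ is positive definite and $(\Sigma^{-1})_{vv}\le\theta$ for all $v$. Gaussian variances scale as $1/\theta$, so we normalize $\theta=1$. We call $\Sigma$ *admissible* if it meets this condition, or equivalently if
$$f_v^2\le f^\top\Sigma f\qquad\text{for all }f\in\mathbb R^U,\ v\in U. \tag{1}$$
The benchmark of the trusted curator is
$$V^*=\inf_{\Sigma\text{ admissible}}\ \max_{S\in\mathcal F}\ \mathbf 1_S^\top\Sigma\mathbf 1_S .$$

## 3 Related Work

| Approach | Numbers submitted per user | Variance for $\mathcal F$ | Prefix sums |
|---|---|---|---|
| Trusted curator [11] | 1, in the clear | $V^*$ | $\sim\ln^2n/\pi^2$ |
| Independent noise | 1 | $\max_S\lvert S\rvert$ | $n$ |
| Secure aggregation [5] of a factorization | up to $n$ | $V^*$ | $\sim\ln^2n/\pi^2$ |
| GOPA, complete graph [20] | 1 | up to $\Theta(n)$ | $\Theta(n)$ |
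| **Weighted GOPA (this work)** | 1 | $\le\frac{\pi^2}{4}AV^*$ | exactly $V^*$ |

*Table 1. Worst-subgroup variance for $\theta=1$ and $t=0$.*

In the central model, $V^*$ is the error of the best factorization mechanism [11]. It equals $\gamma_2(W)^2$, where $W$ is the incidence matrix of $\mathcal F$. Here $\gamma_2(W)$ is the least product of the largest row norm of $B$ and the largest column norm of $C$ over all factorizations $W=BC$. Nikolov and Tang [18] show that Gaussian mechanisms are essentially optimal among unbiased ones. For prefixes, $V^*=(\ln n/\pi+O(1))^2$ [15]. For halfspaces in $\mathbb R^q$, the optimal worst-case mean squared error has order $n^{1-1/q}$ [17].

Later work on correlated masks concerns decentralized optimization [1], the average of the users who remain after dropouts [24], and pure DP for the global sum [19]. Distributed protocols for intervals and running sums use several ciphertexts per user [7] or a cryptographically maintained state [2]. We know of no earlier comparison between Laplacian and unrestricted covariances for a general family of queries.

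Several ingredients of our proofs are known. The duality between edge weights and contractive embeddings appears in the study of fastest mixing processes [22], and in a related form for processes with bounded increments [4, 23]. Lemma 1 is a version of a theorem on ultrametric matrices [14]. Identity (5) comes from volume sampling [9, 10]. Counting atoms to construct graphs with small cuts goes back to spanning trees of low crossing number [8]. That method gives bounds in terms of $n$. Our main bound is instead relative to the curator's optimum on the same instance, with a factor that does not depend on $n$.

## 4 The Weighted Protocol

We use the protocol of [20], with a separate variance $w_{xy}\ge0$ for each pair $\{x,y\}\subseteq U_0$.

> **Algorithm 1 (Weighted GOPA).**
> 1. Each pair of users $u<v$ with $w_{uv}>0$ draws $\Delta_{u,v}=-\Delta_{v,u}\sim\mathcal N(0,w_{uv})$.
> 2. Each user $u$ draws $\eta_u\sim\mathcal N(0,w_{u0})$ and publishes $\hat X_u=X_u+\sum_v\Delta_{u,v}+\eta_u$.
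> 3. The estimate for a subgroup $S$ is $\sum_{u\in S}\hat X_u$.

*Utility.* The covariance of $\hat X$ is the matrix $L_w$ defined by
$$f^\top L_wf=\sum_{\{x,y\}\subseteq U_0}w_{xy}(f_x-f_y)^2 .$$
We call these matrices *Laplacians*. They are exactly the symmetric matrices with nonpositive off-diagonal entries and nonnegative row sums. The estimate for $S$ is unbiased. Its variance is $w(\partial S)$, the total weight of the edges with exactly one endpoint in $S$.

*Privacy.* A coalition $T$ can subtract the noise on its own edges. What remains is a Gaussian release whose covariance is the Laplacian of the graph induced on $U_0\setminus T$ [20, Section 5.1]. We call $w$ *$t$-admissible* if this Laplacian is admissible whenever $|T|\le t$, and we set
$$V_t=\inf_{w\ t\text{-admissible}}\ \max_{S\in\mathcal F}w(\partial S),\qquad V=V_0 .$$

## 5 Utility Guarantees

We first derive a formula for $V$. We then apply it to hierarchies and to arbitrary families.

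### 5.1 An Exact Formula

Let $\mu$ and $\nu$ be probability distributions on $\mathcal F$ and $U$, and let $D=\operatorname{diag}(\nu)$. The *membership vector* of $x\in U_0$ is $\Phi_x=(\sqrt{\mu_S}\,\mathbf 1[x\in S])_{S\in\mathcal F}$. The quantity
$$d_\mu(x,y)=\|\Phi_x-\Phi_y\|^2$$
is the probability that a random subgroup separates $x$ from $y$, so it is a pseudometric. Moreover,
$$c_\mu(w):=\sum_{\{x,y\}}w_{xy}\,d_\mu(x,y)=\sum_S\mu_S\,w(\partial S).$$

A *$\mu$-contraction* is a map $F$ from $U_0$ to a Euclidean space with $F_0=0$ and $\|F_x-F_y\|^2\le d_\mu(x,y)$ for all $x,y$. We view $F$ and $\Phi$ as matrices with one column per user. We write $\|\cdot\|_*$ for the sum of singular values and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

**Theorem 1.** *For every family,*
$$V=\max_{\mu,\nu}\ \max_{F\text{ a }\mu\text{-contraction}}\|FD^{1/2}\|_*^2 .$$

The known formula for the curator is $V^*=\max_{\mu,\nu}\|\Phi D^{1/2}\|_*^2$ [13]. Our question thus becomes geometric: how much can a contraction increase the sum of the singular values of the membership vectors?

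*Proof.* For any $F$ and any positive definite $\Sigma$, the inequality $\|BC\|_*\le\|B\|_{\mathrm F}\|C\|_{\mathrm F}$ gives
$$\|FD^{1/2}\|_*^2\le\operatorname{tr}(F\Sigma F^\top)\,\operatorname{tr}(D\Sigma^{-1}). \tag{2}$$
If $\Sigma$ is admissible, the second factor is at most $1$. If $\Sigma=L_w$ and $F$ is a $\mu$-contraction, the first factor is $\sum w_{xy}\|F_x-F_y\|^2\le c_\mu(w)$. This proves "$\ge$". Taking $F=\Phi$ in (2) also proves $\|\Phi D^{1/2}\|_*^2\le V^*$, which is all we need from [13].

By (1), $V$ is the infimum of $z$ subject to $w\ge0$, $w(\partial S)\le z$ for all $S$, and $L_w\succeq e_ve_v^\top$ for all $v$. This semidefinite program is strictly feasible, and its value is finite and at least $1$. Strong duality gives a distribution $\mu$ and matrices $Y_v\succeq0$ such that, with $e_0=0$,
$$\sum_v(Y_v)_{vv}=V,\qquad\sum_v(e_x-e_y)^\top Y_v(e_x-e_y)\le d_\mu(x,y).$$
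Write $Y_v$ as the Gram matrix of vectors $(g^v_x)_{x\in U}$. Then $F_x=\bigoplus_vg^v_x$ is a $\mu$-contraction.

Set $\nu_v=\|g_v^v\|^2/V$. When $\nu_v>0$, let $a_v$ be the unit vector along $g^v_v$ in the $v$-th summand. These vectors are orthonormal, so
$$\|FD^{1/2}\|_*\ge\sum_{v:\,\nu_v>0}\sqrt{\nu_v}\,\langle a_v,F_v\rangle=\sqrt V.\qquad\square$$

To bound $V$ from above, we now fix $\mu$, $\nu$ and a $\mu$-contraction $F$. By continuity we may assume that $\nu_v>0$ for all $v$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $FD^{1/2}$, and let $\tau_1\ge\dots\ge\tau_n$ be those of $M=\Phi D^{1/2}$, padded with zeros if needed.

### 5.2 Hierarchies

**Theorem 2.** *If $\mathcal F$ is laminar, then $V=V^*$.*

For $\mathcal F=\{U\}$, this is the observation of [20] that large pairwise variances recover the curator's accuracy. For prefixes, it says that the optimal factorization error of continual counting is reached with pairwise masks, for every $n$. For instance, when $n=2$, the triangle on $U_0$ with all weights $2/3$ gives the optimal value $4/3$.

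**Lemma 1.** *If $\mathcal F$ is laminar and $P$ is a positive diagonal matrix, then $(P+\sum_S\mu_S\mathbf 1_S\mathbf 1_S^\top)^{-1}$ is a Laplacian.*

*Proof.* Start from the Laplacian $P^{-1}$ and add the sets in order of increasing size. Let $L$ be the inverse just before $S$ is added. Every earlier set lies inside $S$ or is disjoint from it, so $L$ is block diagonal with respect to $S$ and $U\setminus S$. Hence $g=L\mathbf 1_S$ agrees with $L\mathbf 1\ge0$ on $S$ and vanishes elsewhere. By the Sherman–Morrison formula, the new inverse is
$$L-\frac{\mu_S\,gg^\top}{1+\mu_S\mathbf 1^\top g}.$$
No off-diagonal entry increases, and the sum of row $u$ decreases by at most $g_u$. The new inverse is therefore a Laplacian. $\square$

*Proof of Theorem 2.* Clearly $V\ge V^*$. For $\epsilon>0$, let $Q=\epsilon I+\sum_S\mu_S\mathbf 1_S\mathbf 1_S^\top$ and $K=D^{1/2}QD^{1/2}$. Since $K^{-1/2}=\frac2\pi\int_0^\infty(K+s^2I)^{-1}ds$, we have
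$$\Sigma:=D^{1/2}K^{-1/2}D^{1/2}=\frac2\pi\int_0^\infty(Q+s^2D^{-1})^{-1}\,ds .$$
By Lemma 1 the integrand is a Laplacian, so $\Sigma=L_w$ for some $w$. Therefore
$$\operatorname{tr}(F\Sigma F^\top)\le c_\mu(w)\le\operatorname{tr}(Q\Sigma)=\operatorname{tr}K^{1/2}.$$
Also $\operatorname{tr}(D\Sigma^{-1})=\operatorname{tr}K^{1/2}$, so (2) gives $\|FD^{1/2}\|_*\le\operatorname{tr}K^{1/2}$. As $\epsilon\to0$, the right side tends to $\|M\|_*\le\sqrt{V^*}$. Theorem 1 concludes the proof. $\square$

### 5.3 Arbitrary Families

**Theorem 3.** *For every family,*
$$\max\{V^*,\,A/2\}\ \le\ V\ \le\ A\cdot\min\Big\{\frac{\pi^2}{4}V^*,\ \log_2^2(n+1)\Big\}.$$

The curator benefits when the membership vectors lie near a low-dimensional subspace. A contraction can destroy such a subspace, but it cannot spread out a cluster. The proof therefore turns subspaces into clusters. We approximate $M$ using a few of its own rows, and group the users by the atoms of the corresponding subgroups.

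**Lemma 2.** *Partition $U_0$ into a cell $C_0\ni0$ and $N$ other cells. Let $\Pi$ be the orthogonal projection onto the span of the vectors $D^{1/2}\mathbf 1_C$ with $C\ne C_0$, and let $p_{S,C}=\nu(S\cap C)/\nu(C)$. Then*
$$\sum_{i>N}\sigma_i^2\ \le\ \|M(I-\Pi)\|_{\mathrm F}^2=\sum_S\mu_S\Big[\nu(S\cap C_0)+\sum_{C\ne C_0}\nu(C)\,p_{S,C}(1-p_{S,C})\Big]. \tag{3}$$

*Proof.* Multiplying $FD^{1/2}$ by $\Pi$ replaces each $F_v$ by the $\nu$-mean of its cell, or by zero if $v\in C_0$. Thus
$$\|FD^{1/2}(I-\Pi)\|_{\mathrm F}^2=\sum_{v\in C_0\cap U}\nu_v\|F_v-F_0\|^2+\sum_{C\ne C_0}\ \sum_{u,v\in C}\frac{\nu_u\nu_v\|F_u-F_v\|^2}{2\nu(C)}.$$
The left side is at least $\sum_{i>N}\sigma_i^2$ by the Eckart–Young theorem. The right side can only grow when $F$ is replaced by $\Phi$, and it then equals the last expression in (3). $\square$

*Proof of Theorem 3.* Write $\kappa(\mathcal I)$ for the right side of (3) for the partition induced by $\mathcal I$. Lemma 2 gives
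$$\sum_{i>A|\mathcal I|}\sigma_i^2\le\kappa(\mathcal I)\qquad\text{for every }\mathcal I\subseteq\mathcal F. \tag{4}$$

*The bound relative to $V^*$.* Let $M_S$ be the row of $M$ indexed by $S$, and let $M_{\mathcal I}$ consist of the rows indexed by $\mathcal I$. Each set in $\mathcal I$ is a union of atoms, so these rows lie in the range of $\Pi$. Hence
$$\kappa(\mathcal I)\le R(\mathcal I):=\sum_S\operatorname{dist}\big(M_S,\operatorname{rowspan}M_{\mathcal I}\big)^2 .$$

Fix $s>0$ and draw $\mathcal I$ with probability proportional to $\omega(\mathcal I)=s^{-2|\mathcal I|}\det(M_{\mathcal I}M_{\mathcal I}^\top)$, where $\omega(\emptyset)=1$. The normalizing constant is $\prod_i(1+\tau_i^2/s^2)$, and its logarithmic derivative gives $\mathbb E|\mathcal I|$. Adding a row multiplies a Gram determinant by the squared distance of that row to the span of the others. Therefore
$$\omega(\mathcal I)R(\mathcal I)=s^2\sum_{S\notin\mathcal I}\omega(\mathcal I\cup\{S\}).$$
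When we sum over $\mathcal I$, each subfamily appears on the right once per element. We obtain
$$\mathbb E R(\mathcal I)=s^2\,\mathbb E|\mathcal I|,\qquad\mathbb E|\mathcal I|=\sum_i\frac{\tau_i^2}{\tau_i^2+s^2}. \tag{5}$$

For $z>0$, inequality (4) implies $\sum_i\min\{z^2,\sigma_i^2\}\le A|\mathcal I|z^2+R(\mathcal I)$. Take expectations with $s^2=Az^2$ and divide by $z^2$:
$$\sum_i\min\Big\{1,\frac{\sigma_i^2}{z^2}\Big\}\le2A\sum_i\frac{\tau_i^2}{\tau_i^2+Az^2}.$$
Integrating over $z\in(0,\infty)$ gives $2\sum_i\sigma_i\le\pi\sqrt A\sum_i\tau_i\le\pi\sqrt{AV^*}$. By Theorem 1, $V\le\frac{\pi^2}4AV^*$.

*The bound in terms of $n$.* Now let $\mathcal I_k$ consist of the first $k$ of a sequence of independent samples from $\mu$. Give mass $1/2$ to the vertex $0$ and mass $\nu_v/2$ to each user $v$. Consider the entropy, in bits, of the partition induced by $\mathcal I_k$.

The binary entropy satisfies $h(p)\ge4p(1-p)$, and $h(p)\ge2p$ for $p\le1/2$. Splitting an atom $C$ by a new set $S$ therefore gains at least $2\nu(C)p_{S,C}(1-p_{S,C})$. Splitting $C_0$ gains at least $\nu(S\cap C_0)$, since $S$ takes at most half of its mass. Given $\mathcal I_k$, the expected gain of the next step is thus at least $\kappa(\mathcal I_k)$.

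The entropy never exceeds $\log_2(n+1)$. Together with (4), this gives
$$\frac1A\sum_ii\,\sigma_i^2\le\sum_{k\ge0}\sum_{i>Ak}\sigma_i^2\le\sum_{k\ge0}\mathbb E\,\kappa(\mathcal I_k)\le\log_2(n+1).$$
Since $\sum_{i\le n}1/i\le\log_2(n+1)$, the Cauchy–Schwarz inequality yields $(\sum_i\sigma_i)^2\le A\log_2^2(n+1)$.

*The lower bound.* Let $L_w$ be admissible and let $\mathcal I$ have $N$ atoms. By (1), each atom $C$ has $w(\partial C)\ge1$. An edge leaves at most two atoms, and any such edge is cut by a set of $\mathcal I$. Hence $N\le2\sum_{S\in\mathcal I}w(\partial S)$, which gives $V\ge A/2$. $\square$

**Remark 1.** Suppose that we measure $\max_S\operatorname{Var}(S)/b_S$ for given targets $b_S>0$. The choice $b_S=|S|^2$ corresponds to averages. The only change in Theorem 1 is the normalization $\sum_Sb_S\mu_S=1$. The proofs of Theorem 2 and of $V\le\frac{\pi^2}4AV^*$ do not use the total mass of $\mu$, so both results hold for all targets.

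### 5.4 Tightness and Consequences

The product form of the upper bound is necessary, even when $A$ and $V^*$ are both large.

**Proposition 1.** *For all $m,\ell\ge2$ there is a family on $n=m^2\ell$ users with $m/2\le A\le m$, $V^*=\Theta(\log^2\ell)$ and $V\ge AV^*/4$. In particular, $V=\Omega(A\log^2n)$ when $\ell\ge m$.*

*Proof.* Place $\ell$ ordered users in each entry of an $m\times m$ table, and let $C_{ijk}$ be the first $k$ users of entry $(i,j)$. The subgroups are $S_{ik}=\bigcup_jC_{ijk}$ and $S'_{jk}=\bigcup_iC_{ijk}$. Each is a union of $m$ sets from the laminar family $\{C_{ijk}\}$, so $A\le m$. The full rows and columns give $A\ge m/2$.

Let $P_\ell=\Theta(\log^2\ell)$ be the curator's optimum for the prefixes of $\ell$ users. Restricting to one entry gives $V^*\ge P_\ell$. Applying an optimal prefix factorization to every row and every column gives $V^*\le2P_\ell$, since each user takes part in two of them.

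Let $L_w$ be admissible, with worst variance $z$. An edge that leaves $C_{ijk}=S_{ik}\cap S'_{jk}$ from an endpoint $u$ also leaves $S_{ik}$ or $S'_{jk}$ from $u$. Hence $\sum_{i,j}w(\partial C_{ijk})\le2mz$ for each $k$. The average of the $m^2$ diagonal blocks of $L_w$ is an $\ell\times\ell$ matrix that satisfies (1) and has prefix variances at most $2z/m$. Thus $z\ge mP_\ell/2\ge AV^*/4$. $\square$

The factor $A$ pays for queries that GOPA answers without being asked. If $S$ is built from subgroups $S_1,\dots,S_k$ by unions, intersections and differences, then $w(\partial S)\le\sum_iw(\partial S_i)$. We can require the same of the curator. Let $V^{\mathrm B}$ be the infimum of the $z$ for which some admissible $\Sigma$ gives variance at most $kz$ to every such set, for every $k$.

**Corollary 1.** *For every family, $V^{\mathrm B}\le V\le V^{\mathrm B}\cdot\min\{\pi^2V^{\mathrm B},\,4\log_2^2(n+1)\}$.*

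*Proof.* The first inequality was just observed. Suppose that $k$ subgroups have $N$ atoms. By (1), a uniformly random union of these atoms has expected variance at least $\frac14\sum_C\mathbf 1_C^\top\Sigma\mathbf 1_C\ge N/4$. So $A\le4V^{\mathrm B}$. Also $V^*\le V^{\mathrm B}$, and Theorem 3 applies. $\square$

A large $A$ does not always separate GOPA from the curator. The next bound applies to halfspaces in $\mathbb R^q$, where it matches the curator's worst-case rate [17].

**Corollary 2.** *If any $k$ subgroups have $O(k^q)$ atoms, for a fixed $q>1$, then $V=O(n^{1-1/q})$.*

*Proof.* Haussler's packing lemma [16, Chapter 5], applied to the dual set system, states that a set with pairwise $d_\mu$-distances at least $r$ has $O(r^{-q})$ elements for $r\le1$. So $U_0$ has a partition into at most $k$ cells of diameter $O(k^{-1/q})$. Lemma 2 gives $k\sigma_{2k}^2=O(k^{-1/q})$, and $\sigma_1\le1$. Summing yields $\sum_i\sigma_i=O(n^{1/2-1/(2q)})$. $\square$

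## 6 Guarantees Against Colluding Users

A good graph joins users with similar memberships, so a coalition can attack a user by occupying its neighborhood. Up to constant factors in the variance and in $t$, this is the only additional cost of collusion.

Let $r_k(v)$ be the least radius at which the closed $d_\mu$-ball around $v$ contains either the vertex $0$ or at least $k$ users. Set $\Lambda_k=\sup_\mu\sum_{v\in U}r_k(v)$.

**Theorem 4.** *For $t\ge1$ and $0<\gamma\le1/2$,*
$$\max\{V,\ \Lambda_t/2\}\ \le\ V_t\ \le\ (1+13\gamma)V+13\gamma^{-2}\Lambda_{\lceil t/\gamma\rceil}.$$

The proof is in Appendix A.1. For hierarchies, the curator's leading constant survives as long as $t=o(V^*)$.

**Corollary 3.** *Every laminar family has $V_t\le(1+13\gamma)V^*+26t/\gamma^3$. For prefixes, $V_t=\Theta(t+\log^2n)$.*

*Proof.* Order the users so that every subgroup is an interval. The path that starts at $0$ and follows this order has $d_\mu$-length at most $2$. The radius $r_k(v)$ is at most the length of the $k-1$ edges preceding $v$, or of all preceding edges if there are fewer. So $\Lambda_k\le2(k-1)$, and Theorems 2 and 4 give the upper bound.

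For prefixes with uniform $\mu$, the space $U_0$ consists of $n+1$ points on a line with spacing $1/n$, with $0$ at one end. Hence $\Lambda_t=\Omega(t)$ for $t\ge2$. $\square$

One might hope to avoid these costs with different masks. In a *pairwise-key protocol* there are mutually independent random variables $Z$ (public), $K_u$ (known to $u$) and $K_{uv}$ (known to $u$ and $v$), which do not depend on the inputs. User $u$ publishes an arbitrary real function $\hat X_u$ of its input and the variables it knows. We require only that $\hat X_u$ have mean $X_u$ and finite variance. Subgroups are estimated by summation.

**Theorem 5.** *Consider a pairwise-key protocol. Against all coalitions of at most $t$ users, suppose that it is either*

1. *$\theta$-private, in which case set $\lambda=e^\theta-1$; or*
2. *$(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le1/4$, in which case set $\lambda=2\varepsilon^2+8\delta$.*

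*Then on some input, some subgroup has variance at least $V_t/(10\lambda)$.*

The proof is in Appendix A.2. Weighted GOPA approaches $V_t/\theta$, so it is optimal up to a constant for $\theta\le1$. Under $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon^2$, the gap is $O(\log(1/\delta))$.

## 7 Computation and Communication Costs

The weights depend only on public information. For $t=0$, they solve the semidefinite program in the proof of Theorem 1, whose size is polynomial in $n$ and $|\mathcal F|$.

The resulting graph may be dense. However, by [3], for $0<\gamma<1$ every weighted graph $w$ has a reweighted subgraph $w'$ with $O(n/\gamma^2)$ edges such that $L_w\preceq L_{w'}\preceq(1+\gamma)L_w$. All upper bounds of Section 5 therefore hold, up to a factor $1+\gamma$, with $O(1/\gamma^2)$ noise exchanges per user on average.

Sparsity also lets us return to the threat model of [20], in which only a fraction $\rho$ of the users is honest. For fixed $\rho<1$ and $\theta=1$, Theorem 5 and Corollary 3 show that pairwise-key protocols need variance $\Omega(n)$ on prefixes. This obstacle disappears if users also publish a few numbers on behalf of others.

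**Theorem 6.** *Let $\rho,\beta\in(0,1)$ and $0<\gamma\le1/2$. There is a protocol with a public random setup, using only pairwise-canceling and independent Gaussian noise, with the following properties.*

- *Every subgroup has an unbiased estimate with variance at most $(1+O(\gamma))V/\rho$.*
- *For any fixed set of at least $\rho n$ honest users, the protocol is $1$-private with probability at least $1-\beta$ over the setup.*
- *For fixed $\rho$ and $\gamma$, each user publishes $O(\log(n/\beta))$ numbers and exchanges $O(\log^2(n/\beta))$ noise terms in expectation.*

The proof is in Appendix A.3. Combined with Theorem 2, it extends the factor $1/\rho$ that [20] obtains for one sum to all the sums of a hierarchy at once.

## 8 Conclusion

Pairwise-canceling noise loses nothing against the Gaussian curator on hierarchies. On other families, its worst-case loss is proportional to the number of atoms per subgroup. We have not determined the best constant $c$ in $V\le cAV^*$. Theorems 2 and 3 place it between $1$ and $\pi^2/4$, and $c=1$ would make the first a special case of the second. Our lower bounds concern unbiased estimates. Biased estimators and pure DP remain open.

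## Appendix A. Proofs for Colluding Users

### A.1 Proof of Theorem 4

*Lower bound.* Clearly $V_t\ge V$. Fix $\mu$ and a $t$-admissible $w$. Fewer than $t$ users are at distance less than $r_t(v)$ from $v$. Let those other than $v$ collude. By (1) with $f=e_v$, the remaining edges at $v$ have total weight at least $1$, and each has length at least $r_t(v)$. Summing over $v$ gives $2c_\mu(w)\ge\sum_vr_t(v)$.

*Upper bound.* The $t$-admissible weights form a convex set, and $c_\mu(w)$ is bilinear. By the minimax theorem, it suffices to find, for each $\mu$, a $t$-admissible graph with small $c_\mu$. Write $d=d_\mu$, $k=\lceil t/\gamma\rceil$ and $r=r_k$, with $r(0)=0$.

We choose *centers* by the filtering method of facility location [21]. Start with the center $0$ and scan the users by increasing $r$. Make $v$ a center if $d(v,c)>2r(v)/\gamma$ for all earlier centers $c$. Then:

- every user $v$ has a center $c(v)$ with $r(c(v))\le r(v)$ and $d(v,c(v))\le2r(v)/\gamma$;
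- distinct centers satisfy $r(c)+r(c')<\gamma\,d(c,c')$.

For a center $c\ne0$, the ball of radius $r(c)$ misses $0$, so it contains a set $B_c$ of $k$ users. Put $B_0=\{0\}$. These sets are pairwise disjoint.

Take a $0$-admissible $w$ with $c_\mu(w)\le V+\epsilon$, and eliminate the non-centers one at a time. Eliminating $x$ adds $w_{xa}w_{xb}/\sum_yw_{xy}$ to the weight of each remaining pair $\{a,b\}$. This minimizes the quadratic form over $f_x$, so it preserves (1). It does not increase $c_\mu$, because $d(a,b)\le d(a,x)+d(x,b)$. Call the resulting graph on the centers $\tilde w$.

Build $w'$ by adding two kinds of weights, discarding loops:

- for each pair of centers, spread $\tilde w_{cc'}$ evenly over $B_c\times B_{c'}$;
- for each user $v$, spread $1/\gamma$ evenly over $\{v\}\times B_{c(v)}$.

By the triangle inequality,
$$c_\mu(w')\le(1+\gamma)(V+\epsilon)+\tfrac52\gamma^{-2}\Lambda_k .$$

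Now remove at most $t$ users. Each $B_c$ keeps at least a fraction $1-\gamma$ of its members. Let $f$ be a vector on the remaining vertices, and let $\bar f_c$ be its mean on what remains of $B_c$. By Jensen's inequality, for any honest $v$ the remaining quadratic form is at least
$$(1-\gamma)^2\sum_{\{c,c'\}}\tilde w_{cc'}(\bar f_c-\bar f_{c'})^2+\frac{1-\gamma}\gamma\,(f_v-\bar f_{c(v)})^2 .$$
The sum is at least $\bar f_{c(v)}^2$ by (1). By Cauchy–Schwarz, the whole expression is then at least $f_v^2$ divided by
$$(1-\gamma)^{-2}+\frac{\gamma}{1-\gamma}\le1+8\gamma .$$
Thus $(1+8\gamma)w'$ is $t$-admissible. Since $(1+8\gamma)(1+\gamma)\le1+13\gamma$ and $1+8\gamma\le5$, letting $\epsilon\to0$ finishes the proof. $\square$

### A.2 Proof of Theorem 5

*A two-point inequality.* Let $P$ and $Q$ be the laws of a view on neighboring inputs. Every statistic $Y$ of finite variance satisfies
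$$(\mathbb E_PY-\mathbb E_QY)^2\le\lambda\cdot\tfrac12(\operatorname{Var}_PY+\operatorname{Var}_QY). \tag{6}$$
In case 1 this is the Hammersley–Chapman–Robbins bound, used in the same way in [18], since both $\chi^2$ divergences are at most $e^\theta-1$.

In case 2, let $g=(dP-dQ)/(dP+dQ)$, and let $\zeta$ be the mean of $g^2$ under $(P+Q)/2$. This is an $f$-divergence. By [12], $P$ and $Q$ are a common post-processing of the mechanism that reveals a bit with probability $\delta$ and otherwise applies $\varepsilon$-randomized response. Hence
$$\zeta\le\delta+\tanh^2(\varepsilon/2)\le\delta+\varepsilon^2/4\le1/2 .$$
Let $\Delta$ be the difference of the means of $Y$, and $\bar v$ the average of its two variances. Cauchy–Schwarz for the covariance of $g$ and $Y$ under $(P+Q)/2$ gives $\Delta^2/4\le\zeta(\bar v+\Delta^2/4)$. So $\Delta^2\le8\zeta\bar v$, which is (6).

*Decomposing the noise.* Draw $X$ uniformly from $\{0,1\}^n$, and let $\|\cdot\|$ denote the $L^2$ norm. As in Hoeffding's decomposition, write $\xi_u=\hat X_u-X_u$ and
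$$m_u=\mathbb E[\xi_u\mid Z],\qquad a_{uv}=\mathbb E[\xi_u\mid Z,K_{uv}]-m_u,\qquad b_u=\xi_u-m_u-\sum_{v\ne u}a_{uv}.$$
Given $Z$, the terms $a_{uv}$ are centered, and those belonging to different unordered pairs are independent. Given $(Z,K_{uv})$, the term $b_u$ is centered and independent of everything that $v$ knows. So $b_u$ is orthogonal to all the other terms.

For a coalition $T$, let $H=U\setminus T$ and $f\in\mathbb R^H$. The statistic
$$Y=\sum_{u\in H}f_u\Big(\hat X_u-m_u-\sum_{v\in T}a_{uv}\Big)$$
is a function of the view of $T$. It satisfies $\mathbb E[Y\mid X]=\sum_{u\in H}f_uX_u$ and
$$\mathbb E\operatorname{Var}(Y\mid X)=\mathcal E_H(f):=\sum_{u\in H}f_u^2\|b_u\|^2+\sum_{\{u,v\}\subseteq H}\|f_ua_{uv}+f_va_{vu}\|^2 .$$
Averaging (6) over the pairs of inputs that differ at $v\in H$ gives $f_v^2\le\lambda\,\mathcal E_H(f)$. By the same orthogonality, the variance for a subgroup $S$, averaged over $X$, is at least $\mathcal E_U(\mathbf 1_S)$.

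*Constructing a graph.* Start with $w_{u0}=\|b_u\|^2$. Name the users of each pair so that $\|a_{uv}\|\le\|a_{vu}\|$. Set $w_{uv}=\|a_{uv}\|^2$ and add $\|a_{uv}+a_{vu}\|^2$ to $w_{v0}$. The identity
$$f_ua_{uv}+f_va_{vu}=(f_u-f_v)a_{uv}+f_v(a_{uv}+a_{vu})$$
shows that $\mathcal E_H$ is at most twice the quadratic form of the graph induced on $H\cup\{0\}$. So $2\lambda w$ is $t$-admissible.

A pair contributes equally to $w(\partial S)$ and to $\mathcal E_U(\mathbf 1_S)$, unless $v\in S$ and $u\notin S$. In that case its contributions are $\|a_{uv}\|^2+\|a_{uv}+a_{vu}\|^2\le5\|a_{vu}\|^2$ and $\|a_{vu}\|^2$, respectively. Therefore $V_t\le10\lambda\max_S\mathcal E_U(\mathbf 1_S)$. $\square$

### A.3 Proof of Theorem 6

By [3], there is a $0$-admissible $w$ with $m=O(n/\gamma^2)$ edges and worst variance at most $(1+\gamma)^2V$. Let $k=\lceil2\ln(m/\beta)/(\rho\gamma^2)\rceil$. We run Algorithm 1 on a larger graph, in which each edge of $w$ is entrusted to a random committee.

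For each edge $e=\{x,y\}$ and each $i\le k$, an independently and uniformly chosen user plays two auxiliary vertices $(e,i,x)$ and $(e,i,y)$ with input zero. They are joined by an edge of weight $w_e/((1-\gamma)\rho k)$. Any vertex $(e,i,0)$ is identified with $0$.

The *cloud* of a user $u$ consists of $u$ and all vertices $(e,i,u)$. Arrange it in layers: first $\{u\}$, then one layer for each edge $e$ at $u$. Join any two vertices in the same or in consecutive layers by an edge of weight $2km/\gamma$.

The estimate for $S$ is the sum of the values published in the clouds of its members. Noise inside clouds cancels, so its variance is $w(\partial S)/((1-\gamma)\rho)$. Every vertex other than $0$ has degree $O(k)$, and a user plays $O(1+km/n)$ vertices in expectation. This gives the stated costs.

By Chernoff's bound and a union bound, with probability at least $1-\beta$ every committee has at least $(1-\gamma)\rho k$ honest seats. The honest part of each cloud is then nonempty and connected. Contracting these parts gives a graph on $U_0$ whose weights are at least $w$.

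Recall that $(L_w^{-1})_{vv}$ is the effective resistance between $v$ and $0$. By Thomson's principle, it is the least energy of a unit flow between them, where each edge contributes its squared flow divided by its weight. For an honest $v$, the electrical flow in the contracted graph thus has energy at most $1$. It is acyclic, so it is a convex combination of simple paths.

Lift these paths through fixed spanning trees of the honest parts of the clouds. The trees have at most $2km$ edges in total, and each carries flow at most $1$. They therefore add energy at most $\gamma$, and the protocol is $(1+\gamma)$-private. Multiplying all variances by $1+\gamma$ completes the proof. $\square$
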